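# On the Weights for Which a Parallel Iterative Method for Quasivariational Inclusions Converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Li and Wu averages a relaxed strict pseudocontraction and a forward-backward mapping with a weight $\mu\in(0,1)$. We study the role of this weight when no common solution is assumed. For inverse-strongly monotone forward operators, the possible sets of convergent weights are exactly the $F_\sigma$ subsets of $(0,1)$. All of them occur in the plane, and all occur for affine data in $\ell^2$. For $m\ge3$, every $F_\sigma$ subset of the open weight simplex is the set of weights for which $m$ suitable closed affine subspaces of $\ell^2$ have a least-squares point. The least dimension in which all such sets occur is $m$ for averages of $m\ge2$ nonexpansive mappings, and $m+1$ for averages of $m\ge3$ projections onto closed convex sets. Under the relaxed cocoercivity hypothesis of Li and Wu, every weight gives convergence, and we characterize the arcs traced by the limit over compact intervals of weights.

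## 1. Introduction and Preliminaries

Let $H$ be a real Hilbert space. We write $F(T)$ for the set of fixed points of $T:H\to H$, and $P_C$ for the projection onto a nonempty closed convex set $C$. The following notions will be used, each inequality being required for all $x,y\in H$.

(1) $S$ is a *$k$-strict pseudocontraction*, where $k\in[0,1)$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2.$$
For $k=0$, $S$ is *nonexpansive*. In general, $S_k=kI+(1-k)S$ is nonexpansive and $F(S_k)=F(S)$.

(2) $B$ is *$\kappa$-inverse-strongly monotone*, where $\kappa>0$, if
$$\langle Bx-By,x-y\rangle\ge\kappa\|Bx-By\|^2.$$
If $T$ is nonexpansive, then $I-T$ has this property with $\kappa=1/2$.

(3) $B$ is *relaxed $(\delta,r)$-cocoercive*, where $\delta,r>0$, if
$$\langle Bx-By,x-y\rangle\ge-\delta\|Bx-By\|^2+r\|x-y\|^2.$$

Let $M$ be maximal monotone, with resolvent $J_{M,\lambda}=(I+\lambda M)^{-1}$. The solution set $VI(H,B,M)$ of the inclusion $0\in Bu+Mu$ equals $F(J_{M,\lambda}(I-\lambda B))$. To find a point of $\Omega=F(S)\cap VI(H,B,M)$, Li and Wu [1] used the average
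$$D_\mu=\mu S_k+(1-\mu)J_{M,\lambda}(I-\lambda B) \tag{1.1}$$
in the scheme
$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+[(1-\beta_n)I-\alpha_nA]D_\mu x_n. \tag{1.2}$$
Whenever (1.2) is mentioned, $S$ is a $k$-strict pseudocontraction, $\mu\in(0,1)$, and $f$ is a contraction with coefficient $\alpha\in(0,1)$. The operator $A\ge\bar\gamma I$ is bounded, linear and self-adjoint, and $0<\gamma<\bar\gamma/\alpha$. The sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy
$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad 0<\inf_n\beta_n\le\sup_n\beta_n<1.$$

**Theorem LW** (see [1]). *Suppose that*
$$B\text{ is relaxed }(\delta,r)\text{-cocoercive and }\nu\text{-Lipschitz},\qquad 0<\lambda<2(r-\delta\nu^2)/\nu^2. \tag{1.3}$$
*If $\Omega\ne\emptyset$, then (1.2) converges strongly to a point of $\Omega$.*

The weight has no influence on this conclusion, because a lemma of Bruck [2] gives $F(D_\mu)=\Omega$ whenever $\Omega\neq\emptyset$. But two solvable problems need not have a common solution. *For which weights does the method then converge, and how can its limit depend on the weight?* We consider this under (1.3), and also for inverse-strongly monotone $B$, the setting of Zhang et al. [3].

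The question makes sense for any number of mappings. Put
$$\Delta_m=\Big\{w\in(0,1)^m:\sum_iw_i=1\Big\}.$$
For nonexpansive $T_1,\dots,T_m:H\to H$, define
$$T_w=\sum_iw_iT_i,\qquad W=\{w\in\Delta_m:F(T_w)\ne\emptyset\}.$$
We call $W$ the *weight set* of the family. The family is *determinate* if each $T_w$ has at most one fixed point, which is then denoted by $z(w)$. The $F_\sigma$ subsets of $\Delta_m$ are the countable unions of compact subsets.

For $T_i=P_{C_i}$, the fixed points of $T_w$ are the minimizers of $\sum_iw_i\operatorname{dist}(x,C_i)^2$, called *least-squares points*. The simultaneous projection method converges weakly to such a point when one exists; see Combettes [4]. For two sets, existence is independent of the weight. Indeed,
$$\min_x\big(w_1\|x-c_1\|^2+w_2\|x-c_2\|^2\big)=w_1w_2\|c_1-c_2\|^2,$$
so existence means that the distance between the sets is attained. For affine subspaces of a finite-dimensional space, $W=\Delta_m$.

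Fixed point sets of averages of resolvents were studied in [5, 6]. The closest general result that we know of is due to Bauschke and Moursi, following finite-dimensional work of Bauschke, Moffat and Wang [7].

**Theorem BM** (see [8, Theorem 5.1]). *For nonexpansive $T_1,\dots,T_m$ and $w\in\Delta_m$,*
$$\overline{\operatorname{ran}}(I-T_w)=\overline{\textstyle\sum_iw_i\operatorname{ran}(I-T_i)}.$$

Thus, if every $T_i$ has a fixed point, then every $T_w$ has approximate fixed points. This does not decide which $T_w$ have exact ones.

In this paper, we determine the possible weight sets and the least dimensions in which they all occur. We also determine the possible coordinates of $z(w)$ for determinate families. To our knowledge, these questions have not been considered before. The appearance of $F_\sigma$ sets has a precedent in Nikol'skaya's description of point spectra [9].

We begin with five known results.

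**Lemma 1.1** (see [10]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-t_n)s_n+t_nb_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.*

**Lemma 1.2** (see [11]). *Let $\{x_n\}$ and $\{y_n\}$ be bounded, with $x_{n+1}=\beta_nx_n+(1-\beta_n)y_n$ and $\{\beta_n\}$ as above. If $\limsup(\|y_{n+1}-y_n\|-\|x_{n+1}-x_n\|)\le0$, then $x_n-y_n\to0$.*

**Lemma 1.3** (see [12]). *If $T$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in F(T)$.*

**Lemma 1.4** (see [13]). *A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

**Lemma 1.5** (see [14]). *If $2T-I$ is nonexpansive on $H$ and $F(T)=\emptyset$, then $\|T^nx\|\to\infty$ for every $x$.*

The next lemma isolates the argument of [1].

**Lemma 1.6.** *Suppose that $D=D_\mu$ is nonexpansive. If $F(D)\ne\emptyset$, then (1.2) converges strongly to a point of $F(D)$. Otherwise $\{x_n\}$ is unbounded.*

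*Proof.* Suppose first that $\{x_n\}$ is bounded. Then $x_{n+1}=\beta_nx_n+(1-\beta_n)y_n$ with $y_n-Dx_n\to0$. Lemma 1.2 gives $x_n-Dx_n\to0$. By Lemma 1.3, all weak cluster points belong to $F(D)$. This proves the second assertion.

Now let $F(D)\neq\emptyset$ and $\vartheta=\bar\gamma-\alpha\gamma$. Since $A-\gamma f$ is Lipschitz and strongly monotone, there is $z\in F(D)$ such that $g=\gamma f(z)-Az$ satisfies $\langle g,p-z\rangle\le0$ for all $p\in F(D)$. For large $n$ we have $\|(1-\beta_n)I-\alpha_nA\|\le1-\beta_n-\alpha_n\bar\gamma$, and hence
$$\|x_{n+1}-z-\alpha_ng\|\le(1-\vartheta\alpha_n)\|x_n-z\|.$$
Therefore $\{x_n\}$ is bounded, and
$$\|x_{n+1}-z\|^2\le(1-\vartheta\alpha_n)\|x_n-z\|^2+2\alpha_n\langle g,x_{n+1}-z\rangle.$$
The first paragraph gives $\limsup\langle g,x_n-z\rangle\le0$, so Lemma 1.1 applies. □

**Lemma 1.7.** *Let $T_1,\dots,T_m$ be nonexpansive.*

(a) *If $p\in F(T_w)$ and $\xi_i=p-T_ip$, then $F(T_w)=\{x:x-T_ix=\xi_i\text{ for all }i\}$.*

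(b) *The function $\rho(w)=\operatorname{dist}(0,F(T_w))\in[0,\infty]$ is lower semicontinuous. Hence $W$ is the union of the compact sets*
$$K_j=\{w\in\Delta_m:\rho(w)\le j,\ \min_iw_i\ge1/j\}.$$
*For a determinate family, $z$ is weakly continuous on each $K_j$.*

*Proof.* Part (a) is standard. For $x\in F(T_w)$,
$$0=\sum_iw_i\langle x-T_ix-\xi_i,x-p\rangle\ge\frac12\sum_iw_i\|x-T_ix-\xi_i\|^2.$$
The reverse inclusion follows from $\sum_iw_i\xi_i=0$.

For (b), let $w^n\to w$ and let $z_n\in F(T_{w^n})$ be bounded. Then $z_n-T_wz_n\to0$, so every weak cluster point lies in $F(T_w)$. The assertions follow from weak compactness of balls and weak lower semicontinuity of the norm. □

Our main construction is the following.

**Lemma 1.8.** *Let $m\ge3$ and $\eta>0$, and let $\phi:\Delta_m\to\mathbb R$ be continuous with compact support. There are a finite-dimensional Hilbert space $V$, a unit vector $e\in V$, an affine subspace $C_1$ with $\operatorname{dist}(0,C_1)\le\eta$, and linear subspaces $C_2,\dots,C_m$ with the following property. Each $w\in\Delta_m$ has a unique least-squares point $z(w)$, this point depends continuously on $w$, and*
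$$\|z(w)-\phi(w)e\|\le\eta\qquad\text{for all }w\in\Delta_m.$$

*Proof.* Consider the nonempty open set
$$\mathcal G=\Big\{g\in(0,\infty)^m:\Big|g_m-\sum_{i<m}g_i\Big|<2\sqrt{g_1g_2}\Big\}.$$
For each $g\in\mathcal G$ there are $v_1,\dots,v_m\in\mathbb R^{m-1}$ such that
$$\|v_i\|^2=g_i,\qquad \sum_iv_i=0,\qquad v_2,\dots,v_m\text{ form a basis}. \tag{1.4}$$
To obtain them, take a basis $v_1,\dots,v_{m-1}$ of the required lengths, with $2\langle v_1,v_2\rangle=g_m-\sum_{i<m}g_i$ and all other pairs orthogonal. Then put $v_m=-\sum_{i<m}v_i$. This is where $m\ge3$ is used.

First we approximate $\phi$ by a rational function. Fix $g^0\in\mathcal G$ and write $t_i=1/w_i$. The map $w\mapsto t/\langle g^0,t\rangle$ is a homeomorphism of $\Delta_m$ onto the relative interior of the compact simplex
$$\Sigma=\{\tau\ge0:\langle g^0,\tau\rangle=1\}.$$
After extension by zero, $\phi$ becomes a continuous function on $\Sigma$.

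The functions $\tau\mapsto1/\langle g,\tau\rangle$, $g\in\mathcal G$, span a dense subspace of $C(\Sigma)$. Indeed, their closed span contains all their derivatives with respect to $g$ at $g^0$, and these are nonzero multiples of the monomials in $\tau$. So there are $g^1,\dots,g^p\in\mathcal G$ and $b_1,\dots,b_p\in\mathbb R$ such that, with $L_l=\langle g^l,t\rangle$,
$$\Big|\phi-\sum_{l=1}^pb_l\frac{L_0}{L_l}\Big|\le\frac\eta3\quad\text{on }\Delta_m.$$
For $\sigma>0$, put $a_0=1$, $c_0=0$, and $a_l=\sigma$, $c_l=b_l/\sigma$ for $l\ge1$. Define
$$s(w)=\frac{\sum_{l=0}^pa_lc_l/L_l}{\sum_{l=0}^pa_l^2/L_l}
=\frac{\sum_{l=1}^pb_lL_0/L_l}{1+\sigma^2\sum_{l=1}^pL_0/L_l}. \tag{1.5}$$
The ratios $L_0/L_l$ are bounded. We can therefore fix $\sigma$ so small that $|s-\phi|\le2\eta/3$ on $\Delta_m$.

Next we realize $s(w)$ as a coordinate of a least-squares point. Let $V=(\mathbb R^{m-1})^{p+1}\times\mathbb R$, with points $(x_0,\dots,x_p,u)$, and let $e=(0,\dots,0,1)$. Choose $v_i^l$ as in (1.4) for $g^l$. For $\varepsilon>0$, put
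$$\begin{aligned}
C_1&=\{\langle v_1^l,x_l\rangle=\varepsilon(a_lu-c_l)\text{ for all }l\},\\
C_i&=\{\langle v_i^l,x_l\rangle=0\text{ for all }l\},\qquad i\ge2.
\end{aligned}$$
Then $\operatorname{dist}(0,C_1)=O(\varepsilon)$. By (1.4) and $a_0=1$, the direction spaces of the $C_i$ have intersection $\{0\}$. Thus the least-squares point is unique.

Given $w$, put $y_l=\varepsilon(c_l-a_ls(w))/L_l$. Formula (1.5) says that $\sum_la_ly_l=0$. Define $x_l$ by
$$\langle v_i^l,x_l\rangle=t_ig_i^ly_l,\qquad i=2,\dots,m, \tag{1.6}$$
and set
$$z=(x_0,\dots,x_p,s(w)),\qquad \xi_i=t_i(y_0v_i^0,\dots,y_pv_i^p,0).$$
For $i\ge2$, the vector $\xi_i$ is normal to $C_i$, and $z-\xi_i\in C_i$ by (1.6). The vector $\xi_1$ is normal to $C_1$ because $\sum_la_ly_l=0$. Moreover, (1.4) and (1.6) give
$$\langle v_1^l,x_l-t_1y_lv_1^l\rangle=-L_ly_l=\varepsilon(a_ls(w)-c_l),$$
so $z-\xi_1\in C_1$. Hence $z-P_{C_i}z=\xi_i$ for every $i$. Since $\sum_iw_i\xi_i=0$ by (1.4), we have $z=z(w)$, and this point is continuous in $w$.

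Finally, $|t_ig_i^ly_l|\le\varepsilon|c_l-a_ls(w)|$, and $s$ is bounded. By (1.6), $x_l=O(\varepsilon)$ uniformly on $\Delta_m$. As $s$ does not depend on $\varepsilon$, a sufficiently small $\varepsilon$ gives the conclusion. □

## 2. Main Results

For $m\ge3$, affine subspaces already realize everything that Lemma 1.7(b) permits, in the following sense.

**Theorem 2.1.** *Let $m\ge3$.*

(a) *Let $N:\Delta_m\to[0,\infty]$ be lower semicontinuous and let $\eta>0$. There are closed affine subspaces $C_1,\dots,C_m$ of $\ell^2$ whose projections form a determinate family with*
$$W=\{w:N(w)<\infty\},\qquad \big|\|z(w)\|-N(w)\big|\le\eta\quad\text{on }W.$$
*In particular, every $F_\sigma$ subset of $\Delta_m$ is such a weight set.*

(b) *For $E\subset\Delta_m$ and $\zeta=(\zeta_n):E\to\ell^2$, the following are equivalent.*

- (i) *There are a determinate family of $m$ nonexpansive mappings on a Hilbert space and an orthonormal sequence $\{e_n\}$ such that $W=E$ and $\langle z(w),e_n\rangle=\zeta_n(w)$ for all $w\in E$ and all $n$.*
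- (ii) *$E$ is a countable union of compact sets, on each of which all the $\zeta_n$ are continuous.*
- (iii) *Statement (i) holds for projections onto closed affine subspaces $C_1,\dots,C_m$ of $\ell^2$.*

*In (a) and (iii), the subspaces $C_2,\dots,C_m$ can be taken linear.*

*Proof.* We use direct sums of the blocks of Lemma 1.8. Take a sequence of blocks $(V_j,C_1^j,\dots,C_m^j)$ with square-summable tolerances and least-squares points $z_j(w)$. In $\bigoplus_jV_j\cong\ell^2$, the sets
$$C_i=\{x:x_j\in C_i^j\text{ for all }j\}$$
are nonempty closed affine subspaces, linear for $i\ge2$. Their projections act blockwise. Consequently the family is determinate, and
$$w\in W\iff\sum_j\|z_j(w)\|^2<\infty,\qquad z(w)=(z_j(w))_j\quad\text{on }W. \tag{2.1}$$

(a) Choose continuous compactly supported functions $0=h_0\le h_1\le\cdots$ increasing pointwise to $N^2$. Apply Lemma 1.8 to $\phi_j=(h_j-h_{j-1})^{1/2}$ with tolerance $2^{-j}\eta$. Since $\sum_j\phi_j^2=N^2$, the assertion follows from (2.1) and the triangle inequality.

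If $E$ is the union of increasing compact sets $K_j$, then $N(w)=\inf\{j:w\in K_j\}$ is lower semicontinuous and is finite exactly on $E$.

(b) Clearly (iii) implies (i), and (i) implies (ii) by Lemma 1.7(b). Assume (ii). Taking finite unions, we may suppose that the compact sets $K_j$ increase.

For each $n\ge1$ we choose blocks indexed by $j\ge1$ recursively. Denote their unit vectors by $e_{nj}$ and their least-squares points by $z_{nj}$. On $E$, put
$$R_{nj}=\zeta_n-\sum_{i=1}^j2^{-i/2}\langle z_{ni},e_{ni}\rangle,\qquad R_{n0}=\zeta_n.$$
By Tietze's theorem, some continuous compactly supported $\phi_{nj}$ agrees with $2^{j/2}R_{n,j-1}$ on $K_{n+j}$. Let the block $(n,j)$ come from Lemma 1.8 for $\phi_{nj}$ with tolerance $2^{-n-j}$. Then
$$|R_{nj}|\le2^{-j/2}\,2^{-n-j}\quad\text{on }K_{n+j}. \tag{2.2}$$
It follows that
$$\begin{aligned}
\|z_{n1}\|&\le\sqrt2\,|\zeta_n|+2^{-n-1}&&\text{on }K_{n+1},\\
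\|z_{nj}\|&\le(2\sqrt2+1)2^{-n-j}&&\text{on }K_{n+j-1},\quad j\ge2.
\end{aligned}$$
For a fixed $w\in E$, these bounds apply to all but finitely many pairs $(n,j)$. Hence $\sum_{n,j}\|z_{nj}(w)\|^2<\infty$.

Form the direct sum of these blocks together with the blocks from (a) whose weight set is $E$. By (2.1), the resulting weight set is exactly $E$. The vectors $e_n=\sum_j2^{-j/2}e_{nj}$ are orthonormal, and (2.2) gives $\langle z(w),e_n\rangle=\zeta_n(w)$. □

We now turn to finite dimensions.

**Theorem 2.2.**

(a) *Let $m\ge2$. Every $F_\sigma$ subset of $\Delta_m$ is the weight set of $m$ nonexpansive mappings on $\mathbb R^d$ if and only if $d\ge m$. In that case, each mapping can be chosen to have a fixed point.*

(b) *Let $m\ge3$. Every $F_\sigma$ subset of $\Delta_m$ is the weight set of $m$ projections onto closed convex subsets of $\mathbb R^d$ if and only if $d\ge m+1$.*

*Proof.* Taking products with an identity mapping does not change a weight set, so it suffices to give the constructions in the least dimensions. Write the prescribed set as $E=\bigcup_{j\ge1}K_j$, with $K_j$ compact and increasing.

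*Sufficiency in (a).* Let $u_1,\dots,u_{m-1}$ be the standard basis of $\mathbb R^{m-1}$, let $u_m=0$, and write $\bar w=\sum_iw_iu_i$. Put
$$Y_j=\{\bar w:w\in K_j\}\cup\{u_1,\dots,u_m\}.$$
We use an infinite boundary slope, as in Rockafellar's example of a nonconvex subdifferential domain [15, Section 23]. On $\mathbb R^{m-1}\times\mathbb R$, define $\psi(p,q)=\infty$ for $q<0$, and
$$\psi(p,q)=\tfrac12\|p\|^2-\min\Big\{\sqrt q,\ \inf_{j\ge1,\,y\in Y_j}\big(\tfrac12\|p-y\|^2+jq\big)\Big\},\qquad q\ge0.$$
On $q\ge0$, this is the supremum of $\frac12\|p\|^2-\sqrt q$ and the affine functions $\langle y,p\rangle-\frac12\|y\|^2-jq$. Thus $\psi$ is proper, convex and lower semicontinuous, and $\psi(p,0)=\frac12\|p\|^2$.

If $p\in Y_j$, one of these affine functions touches $\psi$ at $(p,0)$, so $\partial\psi(p,0)\neq\emptyset$. If $p$ lies in no $Y_j$, then for every $j$,
$$\psi(p,0)-\psi(p,q)\ge\min\{\sqrt q,\ \tfrac12\operatorname{dist}(p,Y_j)^2,\ jq\}.$$
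The right side equals $jq$ for small $q>0$, so $\partial\psi(p,0)=\emptyset$.

Put $J=J_{\partial\psi,1}$ and
$$T_ix=x-Jx+(u_i,0). \tag{2.3}$$
These mappings are nonexpansive. The range of $J$ is $\operatorname{dom}\partial\psi$, so each $T_i$ has a fixed point. Likewise, $T_w$ has one exactly when $\partial\psi(\bar w,0)\neq\emptyset$, that is, when $w\in E$.

*Necessity in (a).* Let $d<m$ and suppose that $W$ is dense in $\Delta_m$. We show that $W$ is uncountable, which excludes the set of rational weights. Take $w\in W$ and $p\in F(T_w)$, and put $\xi_i=p-T_ip$.

If $F(T_w)$ is bounded, then on a large sphere centered at $p$,
$$\langle x-T_wx,x-p\rangle\ge\tfrac12\|x-T_wx\|^2>0.$$
By compactness, the left side stays positive for all nearby weights. Brouwer's theorem shows that those weights belong to $W$.

Otherwise, the closed convex set $F(T_w)$ contains a ray $p+sv$, $s\ge0$, with $v\neq0$. Lemma 1.7(a) and monotonicity give $\langle x-T_ix-\xi_i,x-p-sv\rangle\ge0$ for all $x$. Letting $s\to\infty$, we obtain
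$$\langle x-T_ix,v\rangle\le\langle\xi_i,v\rangle.$$
Hence $\sum_iw_i'\langle\xi_i,v\rangle\ge0$ for every $w'\in W$. By density, each $\langle\xi_i,v\rangle$ is nonnegative. Since $\sum_iw_i\xi_i=0$, they all vanish.

The $m$ vectors $\xi_i$ therefore lie in a space of dimension at most $m-2$. So $\sum_iw_i'\xi_i=0$ on a nondegenerate segment of weights through $w$. The point $p$ is fixed for each of these weights.

*Sufficiency in (b).* In $\mathbb R^m$, let $Q_1$ be the closed unit ball, and put
$$Q_i=\{x:x_i=2\}\quad(2\le i<m),\qquad Q_m=\{x:x_m=2,\ x_1=x_2\}.$$
The normal spaces of $Q_2,\dots,Q_m$ span $\mathbb R^m$, so there is a unique least-squares point $x=x(w)$. Put $\omega=w_1(1-1/\|x\|)$ if $\|x\|>1$, and $\omega=0$ otherwise. The optimality conditions are
$$\begin{gathered}
2\omega x_1=w_m(x_2-x_1),\qquad \omega(x_1+x_2)=w_2(2-x_2),\\
\omega x_i=w_i(2-x_i)\qquad(3\le i\le m).
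\end{gathered} \tag{2.4}$$
If $\omega=0$, then $x_m=2$, contradicting $\|x\|\le1$. Thus $\omega>0$, and (2.4) gives $x\in(0,2)^m$. By Lemma 1.7(b), the map
$$\theta(w)=P_{Q_1}x(w)=x(w)/\|x(w)\|$$
is continuous.

It is also injective. Indeed, $\theta(w)$ determines $x_1/x_2$, hence $w_m/\omega$, hence $x_m$, and therefore $x$. Now (2.4) and the definition of $\omega$ determine every ratio $w_i/\omega$, and so determine $w$.

Define increasing compact sets $Z_j=(1-1/j)Q_1\cup\theta(K_j)$, and put
$$C_1=\overline{\operatorname{conv}}\bigcup_{j\ge1}(Z_j\times\{j\}),\qquad C_i=Q_i\times\mathbb R\quad(i\ge2).$$
Let $\pi(x,y)=x$. The set $\pi C_1$ lies in $Q_1$ and contains both the open unit ball and $\theta(E)$.

It contains no other unit vector $u$. To see this, fix $n$ and put $c=1-\max_{x\in Z_n}\langle u,x\rangle>0$. The inequality
$$1-\langle u,x\rangle\ge c(1-y/n)$$
holds on every $Z_j\times\{j\}$, and hence on $C_1$. Thus $(u,y)\in C_1$ would imply $y\ge n$ for every $n$.

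We have $\inf_y\operatorname{dist}((x,y),C_1)=\operatorname{dist}(x,Q_1)$, and this infimum is attained exactly when $P_{Q_1}x\in\pi C_1$. So the $C_i$ have a least-squares point exactly when $\theta(w)\in\pi C_1$. By injectivity, this means $w\in E$.

*Necessity in (b).* Fix $w^0\in\Delta_m$. Suppose that $\Delta_m\setminus\{w^0\}$ is the weight set of closed convex sets $C_i\subset\mathbb R^d$ with $d\le m$, and take $d$ minimal. Clearly $d\ge1$.

A minimizing sequence for the weight $w^0$ is unbounded and stays at bounded distance from every $C_i$. Hence the $C_i$ have a common unit recession direction $v$. Let $\pi$ be the projection onto $v^\perp$, and now put $Q_i=\overline{\pi C_i}$. For $x\in v^\perp$, the function $y\mapsto\operatorname{dist}(x+yv,C_i)$ is nonincreasing with limit $\operatorname{dist}(x,Q_i)$. It reaches this limit exactly when $P_{Q_i}x\in\pi C_i$. Therefore
$$w\in W\iff\begin{array}{l}\text{the }Q_i\text{ have a least-squares point }x\text{ for }w\\ \text{with }P_{Q_i}x\in\pi C_i\text{ for every }i.\end{array} \tag{2.5}$$

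By minimality of $d$, the $Q_i$ have a least-squares point $x^0$ for $w^0$ as well. Put $\xi_i=x^0-P_{Q_i}x^0$. By Lemma 1.7(a), all weights satisfying $\sum_iw_i\xi_i=0$ have the same least-squares points for the $Q_i$. By (2.5), none of them belongs to $W$, so $w^0$ is the only one.

Thus every linear relation among the $\xi_i$ is a multiple of $w^0$. It follows that $d=m$ and that any $m-1$ of the $\xi_i$ form a basis of $v^\perp$.

By (2.5), after relabeling, $P_{Q_1}x^0\notin\pi C_1$. For small $\tau>0$, put $x'=x^0+\tau\xi_1$. Then $P_{Q_1}x'=P_{Q_1}x^0$. By continuity, the vectors $\xi_i'=x'-P_{Q_i}x'$ still span $v^\perp$ and satisfy $\sum_iw_i'\xi_i'=0$ for some $w'\in\Delta_m$. So $x'$ is a least-squares point for $w'$.

It is the only one. Any least-squares point $x''$ for $w'$ has the same residuals $\xi_i'$, by Lemma 1.7(a). Since $\xi_i'$ is normal to $Q_i$ at both projections, the vector
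$$x''-x'=P_{Q_i}x''-P_{Q_i}x'$$
is orthogonal to $\xi_i'$ for every $i$, and so vanishes. As $x'\ne x^0$, we have $w'\ne w^0$. But (2.5) gives $w'\notin W$, a contradiction. □

We can now answer the question about the scheme (1.2).

**Theorem 2.3.** *Let $B$ be $\kappa$-inverse-strongly monotone and let $0<\lambda\le2\kappa$. The set $E$ of weights $\mu\in(0,1)$ for which (1.2) converges strongly is an $F_\sigma$ set, independent of the starting point. For every other weight, the iterates are unbounded.*

*Conversely, every $F_\sigma$ set $E\subset(0,1)$ occurs with $F(S)\neq\emptyset$, $VI(H,B,M)\neq\emptyset$, $M=0$, $k=0$ and $\kappa=\lambda=1$, in each of the following settings:*

(a) *$H=\mathbb R^2$;*

(b) *$H=\ell^2$, $S$ is the projection onto a closed affine subspace, and $B$ is linear and self-adjoint with $0\le B\le I$.*

*In (b), one coordinate of the limit can be any prescribed function $E\to\mathbb R$ that is continuous on each of countably many compact sets with union $E$.*

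*Proof.* Both mappings averaged in (1.1) are nonexpansive, so the first part follows from Lemmas 1.6 and 1.7(b).

For (a), use (2.3) with $m=2$, and take $S=T_1$ and $B=J$. The resolvent $J$ is $1$-inverse-strongly monotone, and $I-B=T_2$.

For (b), embed $(0,1)$ into $\Delta_3$ by
$$w(\mu)=\Big(\mu,\frac{1-\mu}2,\frac{1-\mu}2\Big),$$
and apply Theorem 2.1(b) to $w(E)$. Put $S=P_{C_1}$ and $B=I-\frac12(P_{C_2}+P_{C_3})$. Since $C_2$ and $C_3$ are linear, $B$ has the stated properties and $B0=0$. Finally, $D_\mu=T_{w(\mu)}$. □

Under (1.3), the dependence on the weight is much more rigid. Call $\Gamma\subset H$ a *separated arc* if there are Lipschitz mappings $c,v:[0,1]\to H$ such that $\Gamma=c([0,1])$ and
$$\frac{\langle v(t),c(s)-c(t)\rangle}{s-t}\ge1\qquad(s\ne t). \tag{2.6}$$
At each point of such an arc, a hyperplane separates the earlier part from the later part.

**Theorem 2.4.** *Under (1.3), the scheme (1.2) converges strongly for every $\mu\in(0,1)$ to the unique fixed point $z_\mu$ of $D_\mu$. A set $\Gamma\subset H$ has the form*
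$$\Gamma=\{z_\mu:\mu_1\le\mu\le\mu_2\},\qquad0<\mu_1<\mu_2<1,$$
*for some data satisfying (1.3) with $\Omega=\emptyset$ if and only if it is a separated arc.*

*Proof.* As computed in [1], $T=J_{M,\lambda}(I-\lambda B)$ is Lipschitz with constant
$$q=\big(1-2\lambda(r-\delta\nu^2)+\lambda^2\nu^2\big)^{1/2}<1.$$
Hence $D_\mu$ is a contraction, and Lemma 1.6 gives convergence.

Suppose that $\Omega=\emptyset$. Then $u_\sigma=S_kz_\sigma-Tz_\sigma$ is nonzero for every $\sigma\in(0,1)$. Since $z_\sigma-D_\mu z_\sigma=(\sigma-\mu)u_\sigma$, we have
$$\|z_\sigma-z_\mu\|\le\frac{|\sigma-\mu|\,\|u_\sigma\|}{(1-\mu)(1-q)}.$$
Taking $\sigma$ fixed shows that $z$ and $u$ are bounded on $[\mu_1,\mu_2]$. The same estimate then shows that both are Lipschitz there. Because $I-D_\mu$ is $\frac12$-inverse-strongly monotone,
$$\frac{\langle u_\sigma,z_\mu-z_\sigma\rangle}{\mu-\sigma}\ge\frac12\|u_\sigma\|^2.$$
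The right side has a positive minimum on $[\mu_1,\mu_2]$. Rescaling $u$ and the parameter gives (2.6).

Conversely, let $c$ and $v$ be $L$-Lipschitz and satisfy (2.6). Since $v$ is bounded, $c$ is bi-Lipschitz. Put $K=L^2+1$ and define
$$G_\pm(c(t))=\pm e^{\pm Kt}v(t).$$
For $h=s-t>0$,
$$\begin{aligned}
G_+(c(s))-G_+(c(t))&=e^{Kt}\big[(e^{Kh}-1)v(s)+v(s)-v(t)\big],\\
G_-(c(s))-G_-(c(t))&=e^{-Ks}\big[(e^{Kh}-1)v(t)-v(s)+v(t)\big].
\end{aligned}$$
By (2.6), each bracket has inner product at least $(K-L^2)h^2=h^2$ with $c(s)-c(t)$. Thus $G_\pm$ are strongly monotone and Lipschitz on $\Gamma$. For small $\varepsilon>0$, both $I-\varepsilon G_\pm$ are contractions on $\Gamma$, with a common coefficient $q_0<1$. Extend them to $q_0$-contractions $R_\pm$ of $H$ by Lemma 1.4.

Take $M=0$ and $B=I-R_+$. Then (1.3) holds with $r=1-q_0$, $\nu=2$ and $\delta=\lambda=r/8$. Take $k=0$ and $S=(1-\lambda)I+\lambda R_-$. For these data,
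$$(I-D_\mu)c(t)=\lambda\varepsilon\big[(1-\mu)e^{Kt}-\mu e^{-Kt}\big]v(t).$$
Hence $z_\mu=c(t)$ when $\mu=(1+e^{-2Kt})^{-1}$, and $\Gamma$ has the required form. Finally, $\Omega=\emptyset$, since otherwise $z_\mu$ would be constant. □

Taking $E$ to be the set of rational weights yields the following statement about a classical linear method.

**Corollary 2.5.** *There are three closed affine subspaces $C_1,C_2,C_3$ of $\ell^2$ such that, for every $w\in\Delta_3$ and every starting point, the sequence*
$$x_{n+1}=w_1P_{C_1}x_n+w_2P_{C_2}x_n+w_3P_{C_3}x_n$$
*converges strongly if all three weights are rational, and satisfies $\|x_n\|\to\infty$ otherwise.*

*Proof.* Apply Theorem 2.1(a) to obtain the weight set $\Delta_3\cap\mathbb Q^3$. For $w$ in this set, the linear part $\Lambda$ of $T_w$ is self-adjoint with $0\le\Lambda\le I$. It has no nonzero fixed vector, because $z(w)$ is unique. By the spectral theorem,
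$$x_{n+1}-z(w)=\Lambda^n(x_1-z(w))\to0.$$
For the other weights, Lemma 1.5 applies, since $2T_w-I$ is an average of reflections. □

*Remark 2.6.* These results compare with earlier work as follows.

(1) Theorems 2.3 and 2.4 describe the method of [1] without the assumption $\Omega\ne\emptyset$.

(2) In the examples of Theorems 2.1 and 2.2, Theorem BM gives $\inf_x\|x-T_wx\|=0$ for every weight. The set of weights at which this infimum is attained is nevertheless an arbitrary $F_\sigma$ set.

(3) For two convex sets, existence of a least-squares point does not depend on the weights. For three, every $F_\sigma$ weight set occurs with convex sets in $\mathbb R^4$, but not in $\mathbb R^3$.

(4) The characterization of coordinates in Theorem 2.1(b) concerns determinate families. When fixed points are not unique, the weight sets are still characterized, but we do not characterize the limit selected by (1.2) as a function of the weight.
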